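# Sparse PCA with Arbitrary Noise Covariance: The Signal Strength That Each Spike Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-sparse leading eigenvector $v\in\mathbb R^p$ with signal strength $\lambda$. For white Gaussian noise, Cai, Xian and Ying (2025) showed that $O(k\log p)$ samples suffice in polynomial time when $\lambda=\Omega(\|v\|_\infty^{-1})$. For an unknown noise covariance, existing guarantees need order $k^2\log p$ samples. We attain $O(k\log p)$ for arbitrary noise covariance, with only four moments, under the weaker condition $\lambda=\Omega(\lambda_*(v))$. The threshold $\lambda_*(v)$ is defined by a convex program. It never exceeds $\|v\|_\infty^{-1}$ and can be smaller by a factor of order $k^{1/4}$. For $k\le p^{1/2-\epsilon}$, a low-degree lower bound matches it up to a constant factor for every spike. We also give a sample bound for all $\lambda>0$, and an error rate with the minimax dependence on $\lambda$ for $\lambda\le k$.

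## 1. Introduction

Principal component analysis (PCA) summarizes data by its directions of largest variance. When variables outnumber samples, the leading sample eigenvector can be nearly orthogonal to its population counterpart. Sparsity is the usual assumption that restores consistency (Johnstone & Lu, 2009).

Most of the theory concerns the single-spiked model
$$x_i=\sqrt\lambda\,z_iv+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where $v\in\mathbb R^p$ is a $k$-sparse unit vector and $z_i\sim\mathcal N(0,1)$, $\xi_i\sim\mathcal N(0,I)$ are independent. At constant $\lambda$, exhaustive search needs about $k\log p$ samples. Polynomial-time methods are believed to need about $k^2$ in the worst case (Berthet & Rigollet, 2013).

Cai, Xian & Ying (2025, Theorem 3.2) closed this gap under a condition on the signal. If $\lambda\ge C_1\|v\|_\infty^{-1}$ and $n\ge C_2\gamma^{-2}k\log p$, then thresholding one column of the sample covariance leads to error at most $\gamma$, with probability $1-5/p$. They asked whether the condition on $\lambda$ is optimal or can be relaxed.

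Their argument, like its refinement by Xu, Wang & Eldar (2025), needs white noise, which makes every column of $\mathbb E[xx^T]-I$ a multiple of $v$. Correlated noise can cancel exactly the entries that these methods read. We therefore ask:

*For a given spike $v$, how strong must the signal be for $O(k\log p)$ samples to suffice in polynomial time, when the noise covariance is arbitrary and unknown?*

We determine this strength up to a constant factor, with hardness understood in the low-degree sense. Although the model is much larger than (1), the required strength is never of larger order than $\|v\|_\infty^{-1}$.

### 1.1. Contributions

- **A weaker condition in a larger model.** We reach error $\gamma$ from $O(\gamma^{-2}k\log p)$ samples whenever $\lambda=\Omega(\lambda_*(v))$, where $1\le\lambda_*(v)\le\|v\|_\infty^{-1}$. The noise covariance is arbitrary and the data need only bounded kurtosis. The algorithm knows neither $\lambda$ nor the shape of $v$.
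- **A matching lower bound for every spike.** Below a constant multiple of $\lambda_*(v)$, some well-conditioned Gaussian noise hides a random permutation of $v$ from all polynomials of logarithmic degree.
- **Guarantees at all signal strengths.** For every $\lambda>0$ we give a spike-dependent sample bound. Above it the error is $O(\sqrt{k_\lambda\log p/n})$, where
$$k_\lambda:=1+k(1+\lambda)/\lambda^2 .$$

**Notations:** For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms, and $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ are entrywise norms. We set $\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|$. The map $T_k$ keeps the $k$ entries of largest magnitude, and $N_k(z)=T_k(z)/\|T_k(z)\|$, with $N_k(0)=e_1$. We assume $p\ge2$ and $n\le e^p$; the latter is used only in a union bound.

## 2. Preliminaries and Related Work

We first state the model and then review the closest results.

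### 2.1. Preliminaries

We observe i.i.d. copies $x_1,\dots,x_n$ of $x\in\mathbb R^p$. Let $\Sigma=\mathbb E[xx^T]$ and $q(w)=w^T\Sigma w$. We assume:

**(A1)** $\Sigma v=(1+\lambda)v$ for a $k$-sparse unit vector $v$ and some $\lambda>0$, and $q(w)\le\|w\|^2$ for all $w\perp v$.

**(A2)** $\mathbb E\langle x,w\rangle^4\le\kappa\,q(w)^2$ for all $w$.

Model (1) satisfies both, with $\kappa=3$. As in (1), the noise level is normalized to one. Our algorithms use this normalization, together with $k$ and $\kappa$. Constants written $C,C_1,C_2,\dots$ depend only on $\kappa$. By (A1),
$$\|\Sigma-(1+\lambda)vv^T\|\le1,\qquad(1+\lambda)\langle v,w\rangle^2\le q(w)\le\|w\|^2+\lambda\langle v,w\rangle^2.\tag{2}$$

### 2.2. Related Work

In model (1), Xu, Wang & Eldar (2025) use the whole profile of $v$. Their method needs $n\gtrsim(1+\lambda^{-1})^2\max_{l\le k}(l/\mathcal E_l^2)\log p$, where $\mathcal E_l$ is the sum of the $l$ largest values of $v_j^2$. For white noise, their guarantee and ours are incomparable (Section 4). Low-degree lower bounds for flat spikes are due to Ding et al. (2024) and d'Orsi et al. (2020). Our lower bound reduces to a calculation of that kind.

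For general covariances, the semidefinite relaxation of d'Aspremont et al. (2007) succeeds with order $k^2\log p$ samples (Vu et al., 2013), also under four moments (Yang, Balasubramanian & Liu, 2017). Kumar et al. (2026) show that standard thresholding methods fail for general covariances. They give a restarted truncated power method that uses $O(k^2\log k\log p)$ sub-Gaussian samples at constant eigengap. We borrow three of their ideas: restarting from every coordinate, using fresh samples in each iteration, and selecting by Rayleigh quotient. Iakovidis & Pensia (2026) give fast certification algorithms, again with sample size quadratic in $k$.

We also use truncated and thresholded power steps (Yuan & Zhang, 2013; Ma, 2013), median of means (Nemirovski & Yudin, 1983), and shift-and-invert (Garber et al., 2016). Our inner solver combines exponentiated gradient (Kivinen & Warmuth, 1997), an influence function in the style of Catoni (2012), and shrinking $\ell_1$ balls (Agarwal, Negahban & Wainwright, 2012). The main new ingredients are the gap (3) and the argument that turns a failed run of the algorithm into a hard instance.

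## 3. Main Results

Section 3.1 describes the algorithms, Section 3.2 their cost, and Section 3.3 the guarantees.

### 3.1. Proposed Algorithms

Fix the constants
$$c=10^{-4},\quad\lambda_0=50/c,\quad b=4/c,\quad\alpha=c/48,\quad K=12\kappa(1+8\lambda_0)^2.$$
Let $L$ be an integer equal to a sufficiently large universal multiple of $\log p$, rounded up. Put $\eta(m)=\sqrt{L/m}$ and $\varepsilon(m)=8\sqrt\kappa\,\eta(m)$. We use two subroutines, each run on a batch of $m$ samples.

*Median of means.* To compute $\widehat{y^T\Sigma z}$, average $\langle x,y\rangle\langle x,z\rangle$ over each of $8L$ blocks of size $\lfloor m/(8L)\rfloor$ and take a median. If $m<8L$, return $0$. The estimate $\widehat{\Sigma X}$ is formed entry by entry.

*Exponentiated gradient.* The routine $\mathrm{EG}(w_0,P,R,\mu,f)$ takes vectors $w_0,f$, an orthogonal projector $P$, a radius $R$ and a shift $\mu$. Starting from $\theta_1=0$, for $i=1,\dots,m$ it sets
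$$u_i=\frac{\sinh\theta_i}{\sum_j\cosh\theta_{i,j}},\qquad w_i=w_0+RPu_i,$$
$$d_i=P\big(f-(1+\mu)w_i+\langle x_i,w_i\rangle x_i\big),\qquad\theta_{i+1}=\theta_i+\operatorname{arsinh}(\eta(m)d_i),$$
with functions applied entrywise. It returns $\bar w=\frac1m\sum_{i=1}^m w_i$.

#### 3.1.1. Thresholding-Based Algorithm

Entries of $\Sigma$ can be resolved to about $\sqrt{\log p/n}$. What matters, then, is how small the noise can make all the entries that carry the spike. For $s>0$ define the *worst-case gap*
$$g(v,s):=\min\big\{\|M\|_{\max}:\ M=M^T,\ Mv=sv,\ \|M-svv^T\|\le1\big\}.\tag{3}$$
At $n=k\log p$ the resolution is $k^{-1/2}$, which leads to the *critical strength*
$$\lambda_*(v):=\inf\{s\ge1:\ g(v,s)\ge k^{-1/2}\}.$$

**Proposition 3.1.**

1. *The ratio $g(v,s)/s$ is nondecreasing in $s$ and lies between $\|v\|_\infty/\|v\|_1$ and $\|v\|_\infty^2$. In particular, $\lambda_*(v)\le\|v\|_\infty^{-1}$.*
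2. *If $\tau>0$ and $\sum_{j:|v_j|\ge\tau}v_j^2\ge2/s$, then $g(v,s)\ge s\tau^2/2$.*
3. *If $v_j^2\propto j^{-\beta}$ for $j\le k$, with $0\le\beta<1$, then $\lambda_*(v)\ge\frac14(1-\beta)^2\|v\|_\infty^{-1}$.*

The proof is in Appendix A.2.

Our algorithm is a power iteration on matrices with a spectral form of thresholding. Given $Y$ and $\tau$, the minimax theorem yields
$$\min_{\|W-Y\|_{\max}\le\tau}\|W\|=\max_{\|Z\|_*\le1}\big(\langle Z,Y\rangle-\tau\|Z\|_1\big).$$
This is a rectangular version of the primal–dual pair of d'Aspremont et al. (2007). We can therefore find one of the following:

- **(a)** a matrix $W$ with $\|W-Y\|_{\max}\le\tau$ and $\|W\|\le4$;
- **(b)** a matrix $Z$ with $\|Z\|_*\le1$ and $\langle Z,Y\rangle-\tau\|Z\|_1\ge2$.

Outcome (b) exposes a direction correlated with $v$. If no such direction ever appears, the parts removed by thresholding can be assembled into a feasible point of (3) with small entries. That cannot happen when the gap is large.

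This handles $\lambda\ge\lambda_0$. For smaller $\lambda$, we replace multiplication by $\Sigma$ with approximate multiplication by $((1+\mu)I-\Sigma)^{-1}$.

---

**Algorithm 1** Initialization

**Input:** samples, $k$, $\kappa$.

1. Split the samples into four parts of size $\lfloor n/4\rfloor$. From the first, form disjoint batches of sizes $m_t=2^{T-1-t}$ for $0\le t<T:=\lfloor\log_2(n/4)\rfloor$. Start a list $\mathcal C=\{e_1,\dots,e_p\}$. Vectors are normalized when added, and zero vectors are dropped.
2. For each $X_0\in\{e_1,\dots,e_p,I\}$, run $t=0,\dots,T-1$. Compute $Y_t=\widehat{\Sigma X_t}$ on batch $t$ and threshold it at $\tau_t=2\varepsilon(m_t)$.
   - In outcome (a), set $X_{t+1}=W/4$ and add its columns to $\mathcal C$.
   - In outcome (b), add an orthonormal eigenbasis for the range of $ZX_t^T+X_tZ^T$, and end the run.
3. For each $y_0\in\{e_1,\dots,e_p\}$ and each integer power $\mu$ of $1+\alpha$ in $[1/n,2\lambda_0]$, run $t=0,\dots,T-1$. On batch $t$ compute $\bar w=\mathrm{EG}(0,I,R_t,\mu,\mu y_t)$, where $R_t=\alpha\mu/(4K\eta(m_t))$.
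   - If $\|\bar w\|<b$, set $y_{t+1}=\bar w/b$.
   - Otherwise add $\bar w$ to $\mathcal C$ and end the run.
4. For each $w$ now in $\mathcal C$, add $N_k(\widehat{\Sigma w})$, computed on the second part.
5. On the third part, find $\hat w\in\mathcal C$ maximizing $\widehat{w^T\Sigma w}$. Call the maximum $1+\hat\lambda$.

**Output:** $v^0=N_k(\hat w)$ and $\hat\lambda$.

---

#### 3.1.2. Two-Stage Algorithm

Each round of the second stage halves the error bound, using four times as many samples as the previous round.

---

**Algorithm 2** Initialization and refinement

1. Compute $(v^0,\hat\lambda)$ by Algorithm 1. If $\hat\lambda\le0$, return $v^0$. Otherwise set $m'=\lceil(24K/c)^2k_{\hat\lambda}L\rceil$.
2. For $t=0,1,\dots$, while the fourth part still has $4^tm'$ unused samples, use that many as follows.
   - If $\hat\lambda\ge2\lambda_0$, set $v^{t+1}=N_k(\widehat{\Sigma v^t})$.
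   - Otherwise set $v^{t+1}=N_k\big(\mathrm{EG}(v^t,\ I-v^t(v^t)^T,\ 2^{-t}\sqrt k,\ (1+4c)\hat\lambda,\ 0)\big)$.

**Output:** the last iterate $\hat v$.

---

### 3.2. Computational Costs

When $Y$ is a single column, let $W$ be $Y$ soft-thresholded at $\tau$. Either $W$ satisfies (a) or $Z=W/\|W\|$ satisfies (b). Each run from a basis vector therefore costs $O(np)$. There are $O(p\log n)$ runs and listed vectors, so everything except the run from $X_0=I$ costs $O(np^2\log n)$.

For the run from $X_0=I$, apply $N=\lceil p^2\tau^2\rceil$ steps of projected subgradient descent to $\|W\|$ over the box $\|W-Y\|_{\max}\le\tau$, starting at $Y$. The box has Frobenius radius $p\tau$, and the subgradients can be taken of rank one and unit norm. If $\bar Z$ is their average, the standard regret bound gives
$$\frac1N\sum_l\|W_l\|\le\langle\bar Z,Y\rangle-\tau\|\bar Z\|_1+1 .$$
Hence some $W_l$ satisfies (a), or $\bar Z$ satisfies (b). The whole run needs $O(p^2\log p)$ computations of a leading singular pair.

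The total time is polynomial, though larger than the $O(np+nk^2)$ that Cai, Xian & Ying (2025) achieve for white noise.

### 3.3. Theoretical Results

Define the effective gap
$$G:=\begin{cases}g(v,\lambda/28),&\lambda\ge\lambda_0,\\ \lambda\|v\|_\infty/\|v\|_1,&\lambda<\lambda_0.\end{cases}$$

**Theorem 3.2** (Initialization). *Assume (A1), (A2) and*
$$n\ge C_1\big(G^{-2}+k_\lambda\big)\log p.\tag{4}$$
*With probability at least $1-1/p$, Algorithm 1 gives $\operatorname{dist}(v^0,v)\le1/2$ and $|\hat\lambda-\lambda|\le2c\lambda$.*

**Theorem 3.3** (Two-stage algorithm). *Under the same assumptions, with probability at least $1-1/p$, Algorithm 2 gives*
$$\operatorname{dist}(\hat v,v)\le C_2\sqrt{k_\lambda\log p/n}.\tag{5}$$
*If the run from $X_0=I$ is omitted, both theorems hold with $G=\lambda\|v\|_\infty/\|v\|_1$ for all $\lambda>0$.*

The proofs are in Appendices A.3 and A.4. For $2\le k\le p^{1-\epsilon}$ and $\lambda\le k$, the rate (5) is minimax optimal already in model (1) (Birnbaum et al., 2013; Vu & Lei, 2013). For $1\le\lambda\le k$, it improves the rate $\sqrt{k\log p/n}$ of Cai, Xian & Ying (2025, Theorem 3.3) by a factor of order $\sqrt\lambda$.

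The next theorem shows that the same gap controls hardness.

**Theorem 3.4** (Low-degree lower bound). *Let $v$ be any $k$-sparse unit vector, with $k^2<p$. Suppose that either*

*(i) $\lambda\ge1$ and $\bar G=g(v,4\lambda)$, or*

*(ii) $0<\lambda\le\|v\|_1^2/(2k)$ and $\bar G=3\lambda\|v\|_\infty/\|v\|_1$.*

*Then there is a $\Sigma$ satisfying (A1), with all non-leading eigenvalues in $[1/3,1]$, for which the following holds. Let $\mathbb P$ be the law of $n$ samples from $\mathcal N(0,\Pi\Sigma\Pi^T)$, for one uniformly random permutation matrix $\Pi$. Let $\mathbb Q=\mathcal N(0,\sigma^2I)^{\otimes n}$, with $\sigma^2=2/3$ in case (i) and $\sigma^2=1$ in case (ii). If*
$$\bar G\sqrt{(n+D)D}\le\tfrac12\log(p/k^2),\tag{6}$$
*then every polynomial $f$ of degree at most $D$ satisfies*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\big(e^{k/\sqrt p}-1\big)\operatorname{Var}_{\mathbb Q}f.\tag{7}$$

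The proof is in Appendix A.5. For $k\le p^{1/2-\epsilon}$ and $n\ge D\asymp\log p$, condition (6) permits $n$ up to order $\bar G^{-2}\log p$, which has the form of the first term in (4).

In case (i), an estimate whose squared overlap with the spike is at least $1/2$ has variance at least $1$ on fresh samples, against $2/3$ under $\mathbb Q$. Estimation is therefore at least as hard as this test. Bounds such as (7) are standard evidence of hardness (Kunisky, Wein & Bandeira, 2019), but they do not rule out all polynomial-time algorithms.

Specializing to $n\asymp k\log p$ answers the question of Section 1.

**Corollary 3.5** (Critical strength).

1. *Assume (A1) and (A2), and let $\gamma\in(0,1]$. If $\lambda\ge\lambda_0\lambda_*(v)$ and $n\ge C_3\gamma^{-2}k\log p$, then $\operatorname{dist}(\hat v,v)\le\gamma$ with probability at least $1-1/p$.*
2. *Let $\epsilon>0$, $B\ge1$, $k\le p^{1/2-\epsilon}$, $n\le Bk\log p$ and $D\le B\log p$. If $1\le\lambda\le\frac{\epsilon}{6B}\lambda_*(v)$, then (7) holds in case (i), with $e^{k/\sqrt p}-1=O(p^{-\epsilon})$.*

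## 4. Examples

Our results are theoretical and the constants are not optimized, so we compare guarantees in place of experiments.

A *two-level* spike spreads half of its energy evenly over $h\le k/2$ coordinates, and the rest evenly over $k-h$ others. Then $\|v\|_\infty^{-1}=\sqrt{2h}$, while Proposition 3.1(2) gives $\lambda_*(v)\le4\max\{1,h/\sqrt k\}$.

The table lists the order of $\lambda$ at which each result guarantees constant error from $O(k\log p)$ samples. A dash means that the stated sample bound exceeds this order for every $\lambda$.

| Spike | Cai–Xian–Ying (white noise) | Xu–Wang–Eldar (white noise) | This paper (any noise) |
|---|---|---|---|
| Flat | $k^{1/2}$ | – | $k^{1/2}$ |
| Two-level, $h=k^{3/4}$ | $k^{3/8}$ | – | $k^{1/4}$ |
| Two-level, $h=k^{1/2}$ | $k^{1/4}$ | $1$ | $1$ |
| $v_j^2\propto j^{-\beta}$, $\frac12\le\beta<1$ | $k^{(1-\beta)/2}$ | $1$ | $k^{(1-\beta)/2}$ |

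The middle rows show that the condition $\lambda=\Omega(\|v\|_\infty^{-1})$ can be relaxed by a polynomial factor even under arbitrary noise. In the last row it cannot be relaxed in the low-degree sense, by Proposition 3.1(3) and Corollary 3.5(2). The gain of Xu, Wang & Eldar (2025) for power laws thus relies on white noise.

## 5. Conclusions

The gap (3) governs both an efficient algorithm and a hard instance. It therefore identifies, spike by spike, the signal strength at which $O(k\log p)$ samples suffice under arbitrary noise covariance.

Three questions remain open. The first is to match the sample bounds for $\|v\|_1^2/(2k)<\lambda<\lambda_0$. The second is to derive the lower bound from planted clique. The third is to reach $\lambda_*(v)$ at the cost of the runs from basis vectors alone.

# A. Proofs

Appendix A.1 collects the lemmas. Appendices A.2–A.6 prove the results of Section 3 in order.

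## A.1. Technical Lemmas

The first two lemmas contain all the probability needed for the upper bounds.

**Lemma A.1.** *For fixed $y,z$, with probability at least $1-e^{-L}$,*
$$|\widehat{y^T\Sigma z}-y^T\Sigma z|\le\varepsilon(m)\sqrt{q(y)q(z)}.$$

*Proof.* If $m<8L$, then $\varepsilon(m)\ge1$ and the claim is Cauchy–Schwarz. Otherwise each block has at least $m/(16L)$ terms, each of variance at most $\kappa q(y)q(z)$ by (A2). By Chebyshev's inequality, a block mean violates the bound with probability at most $1/4$. By Hoeffding's inequality, at least half of the $8L$ blocks do so with probability at most $e^{-L}$. ∎

For a shift $\mu\ge\lambda$, write $\nu=\mu-\lambda$ and $A=(1+\mu)I-\Sigma$. Then
$$Av=\nu v,\qquad A\succeq\nu I+\lambda(I-vv^T).\tag{8}$$
Below, $\operatorname{avg}$ denotes the average over $i=1,\dots,m$.

**Lemma A.2.** *Let $\lambda\le\mu\le8\lambda_0$ and $\|f\|\le\mu$. In $\mathrm{EG}$, put $\bar d_i=P(f-Aw_i)$ and $\eta=\eta(m)$. With probability at least $1-(2p+1)e^{-L}$,*
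$$\|\operatorname{avg}\bar d_i\|_\infty\le\operatorname{avg}\langle u_i,\bar d_i\rangle+K\eta\operatorname{avg}(1+\|w_i\|^2).$$

*Proof.* Given the past, $d_i$ has mean $\bar d_i$. By (A2), each of its coordinates has second moment at most
$$3\big(\mu^2+(1+\mu)^2\|w_i\|^2+\kappa(1+\lambda)^2\|w_i\|^2\big)\le\sigma_i^2:=\tfrac K2(1+\|w_i\|^2).$$
Note that $e^{\pm\operatorname{arsinh}z}=\pm z+\sqrt{1+z^2}\le1\pm z+z^2/2$. Let $\Phi_i=2\sum_j\cosh\theta_{i,j}$, and let $\mathbb E_i$ be expectation given the past. For each $j$ and each sign $\varsigma=\pm1$,
$$\mathbb E_i\Phi_{i+1}\le\Phi_i\,e^{\eta\langle u_i,\bar d_i\rangle+\eta^2\sigma_i^2/2},\qquad\mathbb E_ie^{-\varsigma\theta_{i+1,j}}\le e^{-\varsigma\theta_{i,j}-\varsigma\eta\bar d_{i,j}+\eta^2\sigma_i^2/2}.$$
Apply Markov's inequality to the $2p+1$ resulting supermartingales. With the stated probability, for all $j$ and $\varsigma$,
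$$\sum_i\Big(\varsigma\eta\bar d_{i,j}-\frac{\eta^2\sigma_i^2}2\Big)-L\le\varsigma\theta_{m+1,j}\le\log\Phi_{m+1}\le\log(2p)+L+\sum_i\Big(\eta\langle u_i,\bar d_i\rangle+\frac{\eta^2\sigma_i^2}2\Big).$$
Divide by $\eta m$ and use $(2L+\log(2p))/(\eta m)\le3\eta\le K\eta/2$. ∎

**The good event.** Every call to a subroutine uses a batch that is independent of its arguments. Since $\log n\le p$, the two algorithms make $O(p^3)$ calls, counting each scalar median as one call. By the choice of $L$, with probability at least $1-1/p$, Lemmas A.1 and A.2 hold in every call that meets their hypotheses. The rest of the upper-bound proof works on this event.

The next two lemmas control truncation.

**Lemma A.3.** *If $z=\rho v+e+e'$ with $\rho\ne0$, then $\operatorname{dist}(N_k(z),v)\le4(\|e\|+\sqrt{2k}\,\|e'\|_\infty)/|\rho|$.*

*Proof.* Let $U=\operatorname{supp}T_k(z)\cup\operatorname{supp}v$, so that $|U|\le2k$. Since $T_k(z)$ is a best $k$-sparse approximation of the restriction $z_U$,
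$$\|T_k(z)-\rho v\|\le2\|z_U-\rho v\|\le2(\|e\|+\sqrt{2k}\,\|e'\|_\infty).$$
If $z=0$, this shows that the claimed bound is at least $2$, so it holds. Otherwise use $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y'\|$. ∎

**Lemma A.4.** *Let $\|w\|=1$, $a=\langle v,w\rangle$ and $\lambda a^2\ge1$. On the good event,*
$$\operatorname{dist}\big(N_k(\widehat{\Sigma w}),v\big)\le\frac{4\sqrt{1-a^2}}{\lambda|a|}+10\,\varepsilon(m)\sqrt{k_\lambda}.$$

*Proof.* We have $\|\Sigma w-(1+\lambda)av\|\le\sqrt{1-a^2}$. By (2), $q(w)\le2\lambda a^2$ and $q(e_j)\le1+\lambda v_j^2$. So coordinate $j$ of $\widehat{\Sigma w}-\Sigma w$ has magnitude at most $\varepsilon\sqrt{2\lambda}\,|a|(1+\sqrt\lambda|v_j|)$, where $\varepsilon=\varepsilon(m)$.

This error is the sum of a vector with $\ell_\infty$ norm at most $\varepsilon\sqrt{2\lambda}|a|$ and one with $\ell_2$ norm at most $\sqrt2\,\varepsilon\lambda|a|$. Apply Lemma A.3 with $\rho=(1+\lambda)a$, and use $4(\sqrt2+2\sqrt{k/\lambda})\le10\sqrt{k_\lambda}$. ∎

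The last two lemmas construct feasible points of (3).

**Lemma A.5.** *Let $H$ be symmetric and $\langle u,v\rangle=1$. Then $M=vv^T-(I-uv^T)H(I-vu^T)$ is symmetric and satisfies $Mv=v$, $\|M-vv^T\|\le\|u\|^2\|H\|$, and*
$$\|M\|_{\max}\le\|vv^T-H\|_{\max}+2\|u\|_\infty\|Hv\|_\infty+|v^THv|\,\|u\|_\infty^2.$$

*Proof.* Since $(I-vu^T)v=0$, we have $Mv=v$. The two terms of $I-vu^T=(I-vv^T)-v(u-v)^T$ have orthogonal ranges, so $\|I-vu^T\|^2\le1+\|u-v\|^2=\|u\|^2$. The last bound follows by expanding the product. ∎

**Lemma A.6** (Symmetrization). *Suppose $F^Tv=v$, $\|F\|_{\max}\le\theta$ and $\|F-vv^T\|\le\delta\le1/4$. Then there is a symmetric $M$ with $Mv=v$, $\|M\|_{\max}\le14\theta$ and $\|M-vv^T\|\le4\delta$.*

*Proof.* Put $\Delta=vv^T-F$, so that $\Delta^Tv=0$. Let $P$ project onto the coordinates with $v_j^2>2\theta$, and set $Q=I-P$, $y=Pv$, $z=Qv$. Then $\|y\|_1\le\|y\|^2/\sqrt{2\theta}$, and so
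$$\delta\|y\|^2\ge y^T\Delta y\ge\|y\|^4-\theta\|y\|_1^2\ge\|y\|^4/2.$$
Hence $\|y\|^2\le1/2$. The vector $u=z/\|z\|^2$ therefore satisfies $\langle u,v\rangle=1$, $\|u\|^2\le2$ and $\|u\|_\infty\le2\sqrt{2\theta}$.

Define the symmetric matrix
$$H=Q\Delta P+P\Delta^TQ+\tfrac12P(\Delta+\Delta^T)P,$$
which has $\|H\|\le2\delta\le1/2$. On the $Q\times Q$ block, $vv^T-H$ equals $zz^T$. Each of its other entries is an entry of $F$ or an average of two. Thus $\|vv^T-H\|_{\max}\le2\theta$.

Using $\Delta^Tz=-\Delta^Ty$, we get
$$QHv=\|y\|^2z-QFy,\qquad PHv=\tfrac12P(F^T-F)y.$$
Therefore $\|Hv\|_\infty\le\frac12\sqrt{2\theta}+\theta\|y\|_1\le\sqrt{2\theta}$. Lemma A.5 now gives $\|M-vv^T\|\le4\delta$ and $\|M\|_{\max}\le2\theta+8\theta+4\theta$. ∎

## A.2. Proof of Proposition 3.1

*Part 1.* The ratio $g(v,s)/s$ is the minimum of $\|M\|_{\max}$ over symmetric $M$ with $Mv=v$ and $\|M-vv^T\|\le1/s$. This set shrinks as $s$ grows, and it always contains $vv^T$. Also, $Mv=v$ forces $\|v\|_\infty\le\|M\|_{\max}\|v\|_1$. At $s=\|v\|_\infty^{-1}$ we obtain $g(v,s)\ge1/\|v\|_1\ge k^{-1/2}$.

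*Part 2.* Let $y$ be $v$ restricted to $\{j:|v_j|\ge\tau\}$, so that $\|y\|_1\le\|y\|^2/\tau$. Every feasible $M$ in (3) satisfies
$$\|M\|_{\max}\|y\|_1^2\ge y^TMy\ge s\|y\|^4-\|y\|^2\ge s\|y\|^4/2.$$

*Part 3.* Changing signs does not affect $g$, so take $v_j=v_1j^{-\beta/2}>0$. Bounding $\sum_{j\le k}j^{-\beta}$ gives $(1-\beta)k^{\beta-1}\le v_1^2\le k^{\beta-1}$. Hence $\|v\|_1\ge kv_k\ge\sqrt{(1-\beta)k}$.

Let $H_{ij}=v_iv_j\mathbf 1\{ij\le k\}$. Then $\|vv^T-H\|_{\max}\le v_1/\sqrt k$, and $0\le Hv\le v$ entrywise. Moreover,
$$\sum_jH_{ij}\,j^{-1/2}\le\frac{2v_1^2\,i^{-\beta/2}(k/i)^{(1-\beta)/2}}{1-\beta}\le\frac{2v_1}{1-\beta}\,i^{-1/2},$$
so Schur's test gives $\|H\|\le2v_1/(1-\beta)$.

Apply Lemma A.5 with $u=\operatorname{sign}(v)/\|v\|_1$, noting that $1/\|v\|_1\le v_1$. This gives $\|M\|_{\max}\le4v_1/\|v\|_1$ and $\|M-vv^T\|\le2v_1/(1-\beta)^2$. For $s<(1-\beta)^2/(4v_1)$, the matrix $sM$ is feasible in (3) and $\|sM\|_{\max}<k^{-1/2}$. ∎

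## A.3. Proof of Theorem 3.2

Steps 1 and 2 show, for large and small $\lambda$ respectively, that the final list contains a vector $w$ with
$$q(w)\ge1+(1-c)\lambda.\tag{9}$$
Step 3 analyzes the selection.

*Step 1: The case $\lambda\ge\lambda_0$.* We first claim that lines 1–2 list a vector with $q\ge2$. Suppose not, and fix a run of line 2.

Since $\|X_t\|\le1$, every column of $X_t$ has $q<2$, as does every $e_j$. Lemma A.1 then gives $\|Y_t-\Sigma X_t\|_{\max}\le\tau_t$. If outcome (b) occurred, $S=\frac12(ZX_t^T+X_tZ^T)$ would satisfy $\|S\|_*\le1$ and
$$\langle S,\Sigma\rangle=\langle Z,\Sigma X_t\rangle\ge\langle Z,Y_t\rangle-\tau_t\|Z\|_1\ge2.$$
One of the listed eigenvectors of $S$ would then have $q\ge2$. So outcome (a) occurs at every step.

Put $\Lambda=1+\lambda$ and $X_{T+1}=0$. Let $\varepsilon_0=\varepsilon(m_0)$, which is at most $32\sqrt{\kappa L/n}$ because $m_0\ge n/16$. Define
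$$E_t=\Sigma X_t-4X_{t+1},\qquad E=\sum_{t=0}^T(4/\Lambda)^tE_t.$$
For $t<T$ we have $\|E_t\|_{\max}\le2\tau_t=4\cdot2^{t/2}\varepsilon_0$. The same bound holds for $t=T$, because $\|\Sigma X_T\|_{\max}\le2$ by Cauchy–Schwarz and $2^{T/2}\varepsilon_0\ge1$.

Since $v^TE_t=\Lambda v^TX_t-4v^TX_{t+1}$, the sum $v^TE$ telescopes. Regrouping also gives
$$E=\Sigma X_0+\sum_{t=1}^T(4/\Lambda)^t(\Sigma-\Lambda I)X_t .$$
Using (2), $\|\Sigma-\Lambda I\|\le\Lambda$ and $\Lambda\ge28$, we obtain
$$\|E\|_{\max}\le8\varepsilon_0,\qquad v^TE=\Lambda v^TX_0,\qquad\|E-\Lambda vv^TX_0\|\le7.\tag{10}$$

Take $X_0=I$ and apply Lemma A.6 to $F=E/\Lambda$, with $\theta=8\varepsilon_0/\Lambda$ and $\delta=7/\Lambda$. The resulting $M$, multiplied by $s=\lambda/28$, is feasible in (3). Hence $g(v,\lambda/28)\le4\varepsilon_0$, which contradicts (4) for large $C_1$.

If that run is omitted, take $X_0=e_j$ with $|v_j|=\|v\|_\infty$. Then (10) gives $\lambda\|v\|_\infty\le8\varepsilon_0\|v\|_1$, which contradicts (4) with the modified $G$. This proves the claim.

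By (2), a listed vector with $q\ge2$ has $\lambda\langle v,w\rangle^2\ge1$. By Lemma A.4 and (4), line 4 turns it into a vector $w'$ with $\operatorname{dist}(w',v)\le5/\sqrt{\lambda_0}$. By (2) again, $q(w')\ge(1+\lambda)(1-c/2)$, which implies (9).

*Step 2: The case $\lambda<\lambda_0$.* Condition (4) implies $\lambda\ge1/n$. Line 3 therefore tries some $\mu\in[(1+\alpha)\lambda,(1+3\alpha)\lambda]$, and for it $\alpha\mu/2\le\nu\le3\alpha\mu$. Consider the run with this $\mu$ and with $y_0=e_j$, where $|v_j|=\|v\|_\infty$.

Multiply Lemma A.2 by $R_t$, and note that $R_tK\eta(m_t)=\alpha\mu/4\le\nu/2$. Using $A\succeq\nu I$, $\|y_t\|\le1$ and Jensen's inequality, we get
$$R_t\|\mu y_t-A\bar w\|_\infty+\tfrac12\bar w^TA\bar w\le\mu(\|\bar w\|+1).\tag{11}$$
If $\|\bar w\|\ge b$ at some step, then $w=\bar w/\|\bar w\|$ has $w^TAw\le4\mu/b=c\mu$. Thus $q(w)\ge1+(1-c)\mu$, and (9) holds.

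Otherwise, (11) gives $\|\mu y_t-bAy_{t+1}\|_\infty\le8bK\eta(m_t)/\alpha$ for all $t<T$. Take the inner product with $v$. Since $b\nu\le\mu/4$, the overlaps $a_t=|\langle v,y_t\rangle|$ satisfy
$$a_t\le\tfrac14a_{t+1}+C\,2^{t/2}\eta(m_0)\|v\|_1/\lambda.$$
Iterate this, using $a_T\le1$ and $4^{-T}\le\eta(m_0)\le\lambda_0\eta(m_0)\|v\|_1/\lambda$. The result is
$$\|v\|_\infty=a_0\le C\sqrt{L/n}\,\|v\|_1/\lambda,$$
which contradicts (4) for large $C_1$.

*Step 3: Selection.* We have $(1+\lambda)/\lambda\le2\sqrt{k_\lambda}$. By Lemma A.1 and (4), every estimate in line 5 is therefore accurate to within $c\lambda/2$. Together with (9) and $q\le1+\lambda$ on unit vectors, this gives $|\hat\lambda-\lambda|\le2c\lambda$ and $q(\hat w)\ge1+(1-2c)\lambda$.

By (2), $\langle v,\hat w\rangle^2\ge1-2c$, so $\operatorname{dist}(\hat w,v)\le2\sqrt c$. Lemma A.3 yields $\operatorname{dist}(v^0,v)\le8\sqrt c\le1/2$. ∎

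## A.4. Proof of Theorem 3.3

We show by induction that $\operatorname{dist}(v^t,v)\le2^{-t-1}$. Theorem 3.2 gives the case $t=0$.

Assume the bound for $t$, and write $r=2^{-t-1}$, $y=v^t$ and $a=\langle v,y\rangle$. Then $|a|\ge7/8$ and $1-a^2\le r^2$. Since $k_{\hat\lambda}/k_\lambda\in[1/2,2]$, the batch size ensures that $\eta=\eta(4^tm')$ satisfies
$$\eta\sqrt{k_\lambda}\le cr/(8K).\tag{12}$$

*Step 1: The case $\hat\lambda\ge2\lambda_0$.* Here $\lambda\ge\lambda_0$. Lemma A.4 and (12) give $\operatorname{dist}(v^{t+1},v)\le5r/\lambda_0+r/4\le r/2$.

*Step 2: The case $\hat\lambda<2\lambda_0$.* The shift $\mu=(1+4c)\hat\lambda$ satisfies $\mu\le8\lambda_0$ and $c\lambda\le\nu\le7c\lambda$. The radius is $R=2r\sqrt k$.

Let $w^*=v/a$. The vector $w^*-y$ is $2k$-sparse and orthogonal to $y$, and its squared norm is $a^{-2}-1\le2r^2$. Hence $u^*=(w^*-y)/R$ has $\|u^*\|_1\le1$, and $w^*=y+RPu^*$. By convexity,
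$$R\langle u^*-u_i,\bar d_i\rangle=\langle w_i-w^*,Aw_i\rangle\ge\tfrac12\big(w_i^TAw_i-\nu/a^2\big).$$
Since $\langle w_i,y\rangle=1$, we have $\|w_i\|\ge1$. Lemma A.2 therefore gives
$$\operatorname{avg}w_i^TAw_i\le\nu/a^2+\xi\operatorname{avg}\|w_i\|^2,\qquad\xi:=4RK\eta.$$
By (12) and $\sqrt k\le\lambda\sqrt{k_\lambda}$, we have $\xi\le c\lambda r^2\le\nu r^2$. Now (8), $\|w_i\|\ge1$ and Jensen's inequality give
$$\lambda\|(I-vv^T)\bar w\|^2\le\nu/a^2-(\nu-\xi)\le3\nu r^2\le21c\lambda r^2.$$
As $\|\bar w\|\ge1$, it follows that $|\langle v,\bar w\rangle|\ge1/2$. Lemma A.3 yields $\operatorname{dist}(v^{t+1},v)\le8\sqrt{21c}\,r\le r/2$.

*Step 3: The final error.* If the algorithm stops at $v^t$, then $\sum_{l\le t}4^lm'\ge n/4$. Hence $2^{-t-1}\le\sqrt{4m'/(3n)}$, which is (5). The variant without the run from $X_0=I$ was covered in Step 1 of Appendix A.3. ∎

## A.5. Proof of Theorem 3.4

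*Step 1: The covariance.* Fix a set $\mathcal S\supseteq\operatorname{supp}v$ of size $k$.

In case (i), let $M$ attain $g(v,1+3\lambda)$, which is at most $\bar G$. Setting the entries of $M$ outside $\mathcal S\times\mathcal S$ to zero preserves feasibility. Take $\Sigma=(2I+M)/3$.

In case (ii), apply Lemma A.5 with $H=vv^T$ and $u=\operatorname{sign}(v)/\|v\|_1$. It gives $M=vv^T-(v-u)(v-u)^T$, with $\|M\|_{\max}\le3\|v\|_\infty/\|v\|_1$ and $\|v-u\|^2\le k/\|v\|_1^2$. Take $\Sigma=I+\lambda M$.

In both cases $\Sigma v=(1+\lambda)v$, and the other eigenvalues lie in $[1/3,1]$. Moreover $\Sigma=\sigma^2(I+N)$, where $N$ is supported on $\mathcal S\times\mathcal S$ and $\|N\|_{\max}\le\bar G$. Rescale the data so that $\sigma=1$.

*Step 2: Hermite moments.* Let $\mathrm{He}_\omega$ be the multivariate Hermite polynomials. They are orthogonal under $\mathbb Q$, with squared norm $\omega!$. By Cauchy–Schwarz, it suffices to prove
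$$\Psi:=\sum_{|\omega|\le D}\frac{(\mathbb E_{\mathbb P}\mathrm{He}_\omega)^2}{\omega!}\le e^{k/\sqrt p}.$$

For one sample $x\sim\mathcal N(0,I+N)$ we have $\mathbb E\,e^{\langle z,x\rangle-\|z\|^2/2}=e^{z^TNz/2}$. So $\mathbb E\,\mathrm{He}_\omega(x)$ is a sum, over perfect matchings of the $|\omega|$ indices, of products of entries of $N$. It vanishes unless $|\omega|=2l$ is even and $\omega$ is supported in $\mathcal S$. In that case its magnitude is at most $(2l-1)!!\,\bar G^l$.

Write the square in $\Psi$ using two independent permutations, and let $r$ be the size of the intersection of the two images of $\mathcal S$. On $r$ coordinates, $\sum_{|\omega|=2l}1/\omega!=r^{2l}/(2l)!$. The contribution of one sample in degree $2l$ is therefore at most $\binom{2l}{l}4^{-l}(\bar Gr)^{2l}$ in magnitude. This is the coefficient of $t^l$ in $(1-t\bar G^2r^2)^{-1/2}$.

Given the permutations, the $n$ samples are independent. Their total contribution in degree $2l\le D$ is thus at most
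$$[t^l](1-t\bar G^2r^2)^{-n/2}\le\frac{(n+D)^l(\bar Gr)^{2l}}{l!}\le\frac{(\zeta r)^{2l}}{(2l)!},\qquad\zeta:=\bar G\sqrt{(n+D)D},$$
where we used $(2l)!/l!\le D^l$. Hence $\Psi\le\mathbb E\,e^{\zeta r}$.

*Step 3: The overlap.* We have $\mathbb E\binom rl\le\binom kl(k/p)^l$, and (6) gives $e^\zeta\le\sqrt p/k$. Therefore
$$\mathbb E\,e^{\zeta r}=\sum_l(e^\zeta-1)^l\,\mathbb E\binom rl\le\exp(e^\zeta k^2/p)\le e^{k/\sqrt p}.\qquad∎$$

## A.6. Proof of Corollary 3.5

*Part 1.* Here $\lambda\ge\lambda_0$ and $\lambda/28>\lambda_*(v)$. By Proposition 3.1(1), $G\ge k^{-1/2}$. Also $k_\lambda\le2k$. Apply Theorem 3.3.

*Part 2.* Here $4\lambda<\lambda_*(v)$. For $4\lambda\le s<\lambda_*(v)$, Proposition 3.1(1) gives $g(v,4\lambda)\le4\lambda g(v,s)/s\le4\lambda/(s\sqrt k)$. Letting $s\uparrow\lambda_*(v)$ gives $\bar G\le2\epsilon/(3B\sqrt k)$.

Since $\sqrt{(n+D)D}\le B\sqrt{2k}\log p$, the left side of (6) is at most $\epsilon\log p\le\frac12\log(p/k^2)$. Apply Theorem 3.4. ∎
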